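\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{mydef}{Definition}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observ}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Optimal and Near-Optimal Approximation of\\ Two-Level Dynamic Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-level dynamic ranking serves an ambiguous query with a list of head documents, each of which can be expanded into a row of further results. Raman, Joachims and Shivaswamy proposed a nested greedy algorithm for computing such rankings and stated the guarantee $1-\e^{-(1-1/\e)}\approx0.4685$. Their proof applies when rows may share documents. For that problem, with binary relevance, we determine the optimal approximation ratio for every concave performance measure. Its worst-case value is $1-1/\e-1/(2\e^2)\approx0.5645$. When rows must be disjoint, we show that nested greedy has no constant guarantee, and we give an algorithm that has one. It achieves $0.458-\eps$ for every measure and more than $0.49$ for each of the four measures that Raman et al.\ study, while $0.4763$ for all measures is NP-hard. Some restriction on relevance is needed: with unrestricted ratings it is NP-hard to improve on $1-\e^{-(1-1/\e)}$.
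\end{abstract}

\section{Introduction}

Users who type the same query may want different things, and a short list of results cannot serve all of them in depth. Two-level dynamic rankings \cite{rjs} ease this conflict. The user scans a list of head documents and expands the relevant ones to see more results. The quality of a ranking is the expectation, over user intents, of a concave function $g$ of the number of relevant documents seen.

Raman, Joachims and Shivaswamy \cite{rjs} maximize this utility by running one greedy algorithm inside another. The losses of the two levels compound to the ratio $1-\e^{-(1-1/\e)}$. Their argument ignores two features of the problem. The first is helpful: a user who opens a row has already found a relevant document, namely its head. The second is harmful: a document placed in one row is no longer available to the others. What ratio can be achieved once these features are taken into account?

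We answer this question for binary relevance and unit position discounts, the setting of all experiments in \cite{rjs}. For \emph{overlapping} rankings, to which the earlier proof applies, we give an algorithm with ratio $\alpha_g-\eps$, where $\alpha_g\ge0.5644$ is an explicit compound Poisson ratio. We prove that $\alpha_g+\eps$ is NP-hard for every $g$.

We then consider \emph{disjoint} rankings, which are the ones that the model of \cite{rjs} asks for. Here the ratio of nested greedy tends to zero. Our algorithm, with an added step that settles competing requests for a document, has ratio $\beta_g-\eps$ with $\beta_g\ge0.458$. For the worst $g$ this falls slightly short of the number stated in \cite{rjs}, which does not hold for their algorithm on disjoint rankings. It is within $0.02$ of the best possible ratio, and for intent-aware precision our ratio is optimal. Table~\ref{tab:results} collects the results.

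\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
Rankings & Measure & Our algorithm & NP-hard to exceed\\ \hline
overlapping & any given $g$ & $\alpha_g$ & $\alpha_g$\\
overlapping & worst case (SAT2) & $0.5644\ldots$ & $0.5644\ldots$\\ \hline
disjoint & worst case & $0.458$ & $0.4762\ldots$\\
disjoint & PREC & $1-1/\e$ & $1-1/\e$\\
disjoint & SQRT, LOG & $0.5$ & $\alpha_g$\\
disjoint & SAT2 & $0.49$ & $0.5644\ldots$
\end{tabular}
\caption{Approximation ratios for binary relevance, up to an arbitrarily small $\eps$.}
\label{tab:results}
\end{table}

Finally, we examine the role of binary relevance. For overlapping rankings with ratings in $[0,1]$ we obtain the ratio $0.527$. With unrestricted ratings, it is NP-hard to improve on the constant of \cite{rjs} for either kind of ranking.

\section{Related Work}

Dynamic ranked retrieval was introduced by Brandt et al.\ \cite{brandt}. The two-level model and its utility are due to Raman et al.\ \cite{rjs}, which is the closest earlier work. Their analysis combines the greedy bound of \cite{nww} with approximate selection steps, as in \cite{hp}. Two-level rankings were later applied to whole-session relevance \cite{rbc}. We know of no later improvement of the guarantee for the utility of \cite{rjs}.

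The one-level problem is known as concave coverage. Following results on multi-coverage \cite{bfgg} and approval voting \cite{dmms}, Barman, Fawzi and Ferm\'e \cite{bff} achieved the Poisson concavity ratio $\inf_s\E g(\Poi(s))/g(s)$ and proved it optimal for sublinear $g$. From this line of work we take the comparison with Poisson variables, and the use of Feige's partition gadget \cite{feige} over label cover. Unlike theirs, our objective is not submodular in the documents, since a tail is worthless without its head.

Our relaxation is a version of the concave closure, and our use of Poisson arrivals follows Calinescu et al.\ \cite{ccpv}. Rows are filled by pipage rounding \cite{as,ccpv}. Competing requests are settled by fair contention resolution \cite{fv}, in the Poisson form of Bruggmann and Zenklusen \cite{bz}. They showed that $0.4762\ldots$ is the best balancedness of a monotone contention resolution scheme for bipartite matchings. The same constant appears below as an NP-hardness bound.

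\section{Overlapping and Disjoint Two-Level Rankings}
\label{sec:model}

An instance consists of documents $\mathcal D$, intents $t$ with probabilities $p_t$ and relevant sets $R_t\subseteq\mathcal D$, a \textbf{length} $L$ and a \textbf{width} $W$. A \textbf{row} $(h,T)$ has a \textbf{head} $h$ and a set $T\subseteq\mathcal D\setminus\{h\}$ of \textbf{tails}. A ranking $\Theta$ is a list of at most $L$ rows, each with at most $W$ tails. We assume $|\mathcal D|\ge L(W+1)$, so that any ranking can be padded to full size. The utility is
\begin{equation}\label{eq:utility}
U_g(\Theta)=\sum_t p_t\,g(X_t),\qquad X_t=\sum_{(h,T)\in\Theta:\ h\in R_t}\bigl(1+|T\cap R_t|\bigr).
\end{equation}
A function is \textbf{admissible} if it is concave, non-decreasing and zero at zero. The function $g$ is admissible, efficiently computable and has $g(1)>0$. The measures studied in \cite{rjs} are PREC ($g(x)=x$), SQRT ($\sqrt x$), LOG ($\log(1+x)$) and SAT2 ($\min(x,2)$). With graded ratings $u_{dt}\ge0$, a row adds $u_{ht}(1+\sum_{d\in T}u_{dt})$ to $X_t$. Ratings are binary unless we say otherwise.

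In the \textbf{disjoint} problem no document may occur twice. In the \textbf{overlapping} problem the rows are chosen freely and every occurrence counts. In each problem, $\OPT$ is the optimal utility.

Nested greedy builds a row greedily for every possible head, appends the best of these rows, and repeats. The proof in \cite{rjs} compares each appended row with the rows of an optimal ranking, so it needs those rows to remain available. In the disjoint problem they may not.

Consider the following example with PREC and $L=W\ge2$. The documents are $z$, $h_i$ and $d_{ij}$ for $i,j\in[W]$. For each $i$ there is an intent of weight $2$ with relevant set $\{z,h_i\}$. For each $i,j$ there is an intent of weight $1$ with relevant set $\{h_i,d_{ij}\}$. Probabilities are proportional to the weights. The row $(z,\{h_1,\dots,h_W\})$ is worth $4W$, and a row with another head is worth at most $2W+3$. Nested greedy therefore starts with the former, after which every available row is worth $1$. Its total is $5W-1$. The disjoint rows $(h_i,\{d_{i1},\dots,d_{iW}\})$ are together worth $W(2W+2)$.

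\begin{observ}
For disjoint rankings, the ratio of nested greedy is at most $(5W-1)/(2W^2+2W)$. This equals $0.4$ for $W=5$ and tends to zero as $W$ grows.
\end{observ}

\section{Poisson Ratios of Performance Measures}
\label{sec:ratios}

We now define the ratios that our algorithm attains. Throughout, $N$ and $K$ are independent $\Poi(1)$ variables and $r=N/(K+1)$. A Poisson variable with a random mean is drawn conditionally on that mean.

\begin{mydef}
Let $Z_0=Y_0=0$. For integers $s\ge1$ let
\[
Z_s=N+\Poi((s-1)N),\qquad Y_s=\one[N\ge1]+\Poi((s-1)r).
\]
The \textbf{overlapping ratio} and the \textbf{disjoint ratio} of $g$ are
\[
\alpha_g=\inf_{s\ge1}\frac{\E g(Z_s)}{g(s)},\qquad \beta_g=\inf_{s\ge1}\frac{\E g(Y_s)}{g(s)}.
\]
\end{mydef}

To interpret them, think of an intent that is served by one row with $s$ relevant documents. After rounding it is served by $N$ rows. Each has a relevant head and a Poisson number of relevant tails. In the disjoint problem each tail is also wanted by $K$ other rows.

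We will use the identities
\begin{equation}\label{eq:shift}
\E[N\psi(N)]=\E\psi(N+1),\qquad \E\frac{\psi(K+1)}{K+1}=\E[\psi(K);K\ge1].
\end{equation}
They give $\E r=1-1/\e$. Let $P_j=\PP[N-K=j]=\e^{-2}\sum_{i\ge0}1/(i!\,(i+j)!)$ for $j\ge0$. Then $P_0=0.30850\ldots$, $P_1=0.21526\ldots$, $P_2<0.0933$, $P_3<0.0288$ and $\sum_{j\ge4}P_j<0.0085$. By \eqref{eq:shift},
\begin{gather}
\rho:=\E\min(1,r)=\PP[N-K\ge1]+\PP[K-N\ge2]=1-P_0-P_1=0.4762\ldots,\label{eq:rho}\\
\E\Bigl[\frac r{1-r};r<1\Bigr]=\E\Bigl[\frac r{r-1};r>1\Bigr]=\sum_{j\ge1}\frac{P_j}{j}<0.274.\label{eq:off}
\end{gather}
For an integer $\mu\ge1$, Stirling's bound gives
\begin{equation}\label{eq:stirling}
\E(\mu-\Poi(\mu))^+=\mu^{\mu+1}\e^{-\mu}/\mu!\le\sqrt{\mu/(2\pi)}.
\end{equation}

\begin{lemma}\label{lem:values}
(a) Every $g$ has $\alpha_g\ge1-1/\e-1/(2\e^2)$, with equality for SAT2.
(b) Every $g$ has $\beta_g\ge0.458$, and SAT2 has $\beta_g>0.49$.
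(c) PREC has $\beta_g=1-1/\e$, and SQRT and LOG have $\beta_g\ge1/2$.
\end{lemma}

\begin{proof}
Write $\mu=s-1$. Since $g(x)\ge g(s)\min(x,s)/s$, for (a) and (b) it suffices to bound $\E\min(s,Z_s)/s$ and $\E\min(s,Y_s)/s$.

(a) Let
\[
\delta_s=s(1-1/\e)-\E\min(s,Z_s)=\sum_{n\ge1}\frac{\e^{-1}}{n!}\,\E(s-n-\Poi(n\mu))^+.
\]
We need $\delta_s\le s/(2\e^2)$, where $1/(2\e^2)>0.06766$. Directly, $\delta_1=0$, $\delta_2=\e^{-2}$, $\delta_3=4\e^{-3}+\e^{-5}/2<0.2026$ and $\delta_4=13.5\e^{-4}+4\e^{-7}+\e^{-10}/6<0.251$. The case $s=2$ is tight, which gives the claim for SAT2. For $\mu\ge4$, use \eqref{eq:stirling} when $n=1$. When $n\ge2$, the inequality $j^+\le2^{j-1}$ for integers $j$ bounds the expectation by $\frac14(2/\e)^\mu$. Hence $\delta_s\le0.147\sqrt\mu+0.02\le0.0676(\mu+1)$.

(b) We have $\E\min(s,Y_s)=1-1/\e+\E\min(\mu,\Poi(\mu r))$, which settles $\mu=0$. For $\mu=1$ the last term is $\E[1-\exp(\e^{-1/(K+1)}-1)]$. The values $K\le3$ alone contribute more than $0.349$, so the ratio exceeds $0.49$. As $Y_s$ increases stochastically with $s$, the claim for SAT2 follows.

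Let $\mu\ge2$, and let $G$ be an independent Gamma variable with shape $\mu$ and mean $1$. Then $\E\min(\mu,\Poi(m))=\E\min(\mu G,m)$, because both sides vanish at $m=0$ and have derivative $\PP[\Poi(m)<\mu]$. Write $\min(G,r)$ as $r-(r-G)^+$ if $r<1$, and as $G-(G-r)^+$ if $r>1$. Expanding $(\sqrt G-r)^2\ge0$ gives, in these two cases,
\[
(r-G)^+\le\frac r{1-r}(1-\sqrt G)^2\,\one[G<1],\qquad (G-r)^+\le\frac r{r-1}(1-\sqrt G)^2\,\one[G>1].
\]
Watson's inequality $\Gamma(x+1)/\Gamma(x+\frac12)\ge\sqrt{x+1/4}$ \cite{watson} yields $\E\sqrt G\ge\sqrt{1-1/(4\mu)}$. Thus $\mu\,\E(1-\sqrt G)^2\le1/(2+2\sqrt{7/8})<0.2584$. Using \eqref{eq:off} for $r\ne1$, and \eqref{eq:stirling} on the event $r=1$ of probability $P_1$, we get
\[
\E\min(\mu,\Poi(\mu r))\ge\rho\mu-0.0859\sqrt\mu-0.0709.
\]
Therefore $\E\min(s,Y_s)-0.458s\ge0.0182\mu-0.0859\sqrt\mu+0.103$. This quadratic in $\sqrt\mu$ has negative discriminant, so it is positive.

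(c) The claim for PREC follows from $\E Y_s=(1-1/\e)s$. SQRT and LOG are non-negative mixtures of the functions $1-\e^{-ux}$, with densities proportional to $u^{-3/2}$ and $\e^{-u}/u$. So it suffices to treat $g(x)=1-(1-\theta)^x$ with $0<\theta<1$. With $v=1-\e^{-\theta\mu}$,
\[
\E g(Y_s)=(1-1/\e)\theta+(1-\theta)\,\E[1-(1-v)^r].
\]
The difference $1-(1-v)^r-v\min(1,r)$ is non-negative. It equals $v(1-v)$ for $r=2$ and is at least $r(1-r)v^2/2$ for $r<1$. The outcomes $(N,K)=(2,0),(1,1),(1,2)$ then give
\[
\E[1-(1-v)^r]\ge v\bigl(\rho+0.067(1-v)+0.0244v\bigr)\ge v/2.
\]
On the other hand, $0\le\e^{-\theta}-(1-\theta)\le\theta^2/2$ implies
\[
g(s)-\theta-(1-\theta)v=(1-\theta)\bigl(\e^{-\theta\mu}-(1-\theta)^\mu\bigr)\le\mu\theta^2\e^{-\theta\mu}/2\le\theta/(2\e).
\]
Since $2(1-1/\e)>1+1/(2\e)$, we conclude that $\E g(Y_s)\ge g(s)/2$.
\end{proof}

\section{Computing Dynamic Rankings}
\label{sec:algo}

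Our algorithm solves a linear program and rounds the solution. We describe it first and then analyze the rounding for each problem.

\subsection{Relaxation and Rounding}

The set $\mathcal H$ of candidate heads is $\mathcal D$ in the disjoint problem. In the overlapping problem it contains $L$ copies of each document. We use a variable $x_h\in[0,1]$ for each candidate, and a variable $y_{hd}\ge0$ for each document $d$ other than $h$, subject to
\begin{equation}\label{eq:lp}
\sum_hx_h\le L,\qquad y_{hd}\le x_h,\qquad \sum_dy_{hd}\le Wx_h.
\end{equation}
In the disjoint problem we add, for every $d$,
\begin{equation}\label{eq:load}
x_d+\sum_hy_{hd}\le1.
\end{equation}

A \textbf{pattern} for intent $t$ is a possibly empty set $\Gamma$ of rows that have distinct heads in $\mathcal H$ and use only documents of $R_t$. Its length and width are unrestricted. Its size $|\Gamma|$ is the number of document occurrences in it. It is \textbf{simple} if no document occurs twice. A distribution $\lambda$ on patterns is \textbf{covered} if each $h$ is a head with probability at most $x_h$, and each $d$ is a tail of $h$ with probability at most $y_{hd}$.

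In the overlapping problem we choose a covered distribution $\lambda_t$ for every intent and maximize
\begin{equation}\label{eq:objO}
\sum_tp_t\,\E_{\Gamma\sim\lambda_t}\E g(Z_{|\Gamma|}).
\end{equation}

The disjoint problem needs two more pieces of notation. For admissible $f$ let
\[
\tilde f(m)=mf(1)\quad(0\le m\le1),\qquad \tilde f(m)=\E f(1+\Poi(m-1))\quad(m\ge1).
\]
For $m>1$ the derivative of $\tilde f$ is an expected increment of $f$. It is non-increasing in $m$ and at most $f(1)$, so $\tilde f$ is admissible. Next, for an integer $c\ge1$ put $a=g(c+1)-g(c)$ and
\begin{equation}\label{eq:split}
g_2(j)=a\min(j,c)+(g(j)-g(c))^+,\qquad g_1=g-g_2.
\end{equation}
Both functions are admissible on the integers, $g_1$ is constant from $c$ on, and $a\min(j,c)\le g_2(j)\le aj$. Each intent now gets two covered distributions, $\lambda_t$ on all patterns and $\lambda'_t$ on simple patterns of size at most $s_1$. We maximize
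\begin{equation}\label{eq:objD}
\sum_tp_t\Bigl(\E_{\Gamma\sim\lambda'_t}\E g_1(Y_{|\Gamma|})+\E_{\Gamma\sim\lambda_t}\E\tilde g_2(|\Gamma|\,r)\Bigr).
\end{equation}
The constants $c$ and $s_1$ depend only on $\eps$ and are fixed in the proof of Theorem~\ref{thm:main}.

Both programs have polynomial size. Simple patterns of bounded size can be listed. A general pattern can be built by scanning the candidates $h$ and, for each, the documents $d$, remembering only the current size and whether $h$ was taken. Patterns are thus the paths of an acyclic network of polynomial size, and distributions correspond to unit flows. The covering conditions and the objectives are linear in the flow. The coefficients are rapidly converging series, and we absorb their rounding errors into $\eps$.

\begin{algorithm}[ht]
\caption{for rounding a fractional two-level ranking.}
\label{alg}
\begin{algorithmic}[1]
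\STATE Solve the linear program. If $L\le\eps^{-2}$, solve it once for every integral $x$ with $\sum_hx_h\le L$ and keep the best solution.
\STATE Form a set $H$ of heads by including each $h$ independently with probability $x_h$.
\STATE Independently for each $h\in H$, draw a set $Q_h$ of at most $W$ \emph{requests} by randomized pipage rounding of $(y_{hd}/x_h)_d$.
\STATE \emph{Overlapping problem:} the tails of $h$ are $Q_h$.
\STATE \emph{Disjoint problem:} each request $(h,d)$ independently receives $j$ \emph{tickets} with probability $\e^{-y_{hd}}y_{hd}^{j-1}/j!$ for $j\ge1$, and none otherwise. Each $d\notin H$ for which there are tickets becomes a tail of the owner of a uniformly random one.
\STATE If $|H|>L$, keep $L$ of the rows, chosen uniformly at random.
\end{algorithmic}
\end{algorithm}

The procedure is given in Algorithm~\ref{alg}. To analyze it, fix an intent $t$ and an admissible $f$, and let $X$ be the value of $X_t$ before step~6.

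We may assume that, given $H$, all requests are independent. Indeed, the expectation of any submodular function under randomized pipage rounding is at least its expectation under independent rounding, because the multilinear extension is convex along each pipage step \cite{ccpv}. Fix $H$, the requests of all heads but $h$, ticket numbers for all potential requests, and a random order of the tickets that decides the winners. Then $X=\text{const}\pm|Q_h\cap A|$ for some set $A$, where the sign depends on whether $h\in R_t$. So $f(X)$ is submodular in $Q_h$, and making the requests independent, one head at a time, cannot increase $\E f(X)$.

We use three standard facts about a concave function $\psi$ on the non-negative integers. Replacing a Bernoulli argument by a Poisson argument of the same mean cannot increase $\E\psi$. The map $m\mapsto\E\psi(\Poi(m))$ is concave. For i.i.d.\ $\xi_i\ge0$, the map $n\mapsto\E\psi(\xi_1+\dots+\xi_n)$ is concave.

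We also need to compare two random processes defined by a distribution $\lambda$ on patterns. In the \textbf{row process}, $\Poi(\lambda_\Gamma)$ copies of each row of each pattern $\Gamma$ arrive, independently for all pairs of a pattern and one of its rows. In the \textbf{pattern process}, $\Poi(\lambda_\Gamma)$ copies of each whole pattern arrive. A function $F$ of the vector of arrival counts has \emph{diminishing returns} if $F(z+u)-F(z)$ is non-increasing in $z$ for every $u\ge0$.

\begin{lemma}\label{lem:merge}
If $F$ is non-decreasing and has diminishing returns, its expectation under the row process is at least its expectation under the pattern process.
\end{lemma}

\begin{proof}
Let $z$ be the sum of a row process with rates $\tau\lambda$ and an independent pattern process with rates $(1-\tau)\lambda$. Then
\[
\frac{d}{d\tau}\E F(z)=\sum_\Gamma\lambda_\Gamma\,\E\Bigl[\sum_{\varrho\in\Gamma}\bigl(F(z+\varrho)-F(z)\bigr)-\bigl(F(z+\Gamma)-F(z)\bigr)\Bigr]\ge0.\qedhere
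\]
\end{proof}

\subsection{Analysis for Overlapping Rankings}

\begin{lemma}\label{lem:overlap}
In the overlapping problem, every covered $\lambda$ satisfies $\E f(X)\ge\E_{\Gamma\sim\lambda}\E f(Z_{|\Gamma|})$.
\end{lemma}

\begin{proof}
Let $\Psi(n,m)=\E f(n+\Poi(m))$, which is non-decreasing in both arguments and concave in $m$. For a relevant candidate $h$ with $x_h>0$, let $\mu_h=\sum_{d\in R_t}y_{hd}/x_h$. Replace the requests by Poisson variables, so that $h$ contributes $1+\Poi(\mu_h)$ when selected. Then replace the selection of $h$ by $I_h\sim\Poi(x_h)$ independent copies of this contribution. This gives
\[
\E f(X)\ge\E\Psi\Bigl(\sum_hI_h,\sum_hI_h\mu_h\Bigr).
\]
Label each copy of $h$ independently. For each pattern $\Gamma$ in which $h$ is a head, the copy receives the corresponding row of $\Gamma$ with probability $\lambda_\Gamma/x_h$. With the remaining probability it is unlabeled. Since $\lambda$ is covered, this is well defined and the expected number of tails in the label is at most $\mu_h$. The labels form the row process, so Jensen's inequality gives
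\[
\E f(X)\ge\E\Psi(\text{number of arrived rows},\ \text{number of their tails}).
\]
The function inside this expectation has diminishing returns, since each row adds an independent non-negative amount to the argument of $f$. By Lemma~\ref{lem:merge} we may pass to the pattern process, in which $N$ independent samples from $\lambda$ arrive.

Condition on $N=n$. Suppose that $n'\ge1$ of the samples are non-empty, with sizes $s^{(1)},\dots,s^{(n')}$. In each of them, replace every head but one by a $\Poi(1)$ variable. The value is then at least
\[
\Psi\Bigl(n',\sum_i(s^{(i)}-1)\Bigr)\ge\frac1{n'}\sum_i\Psi\bigl(n',n'(s^{(i)}-1)\bigr)\ge\frac1n\sum_i\Psi\bigl(n,n(s^{(i)}-1)\bigr).
\]
The last step holds because $j\mapsto\Psi(j,j\mu)$ is admissible. The right side has expectation $\E_{\Gamma\sim\lambda}\E[f(Z_{|\Gamma|})\mid N=n]$.
\end{proof}

\subsection{Analysis for Disjoint Rankings}

A row can now lose tails to other rows, and one competitor may take many of them at once. A requested tail may also have been selected as a head.

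\begin{lemma}\label{lem:disjoint}
In the disjoint problem, let $\lambda$ be covered. Then (a) $\E f(X)\ge\E_{\Gamma\sim\lambda}\E\tilde f(|\Gamma|\,r)$, and (b) if $\lambda$ is supported on simple patterns, $\E f(X)\ge\E_{\Gamma\sim\lambda}\E f(Y_{|\Gamma|})$.
\end{lemma}

\begin{proof}
\emph{Step 1: passing to the conditional mean.} Let $M=\E[X\mid H]$. If $H\cap R_t=\emptyset$, then $X=M=0$. Otherwise, given $H$, the variable $X-1$ is a sum of independent Bernoulli variables, one for each document of $R_t$ other than a fixed relevant head. Hence $\E f(X)\ge\E\tilde f(M)$.

\emph{Step 2: coupling with the row process.} Let $J_{hd}$ be the number of tickets that $h$ holds for $d$. Unconditionally $J_{hd}\sim\Poi(y_{hd})$, independently over $h$. In the row process, rows with head $h$ have total rate at most $x_h$, so the probability that one arrives is at most $x_h$. We can therefore couple these arrivals with the event $h\in H$ so that none occurs unless $h\in H$. Do this independently for each $h\in R_t$.

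Let $A_d$ be the number of arrived rows that contain $d$, and let $O_d=\sum_{h\notin R_t}J_{hd}$. The vector $O$ is independent of the arrivals. By \eqref{eq:load}, $A_d+O_d$ is Poisson with mean at most $1$. Put $w_d=1$ if $d$ heads an arrived row, and $w_d=A_d/(A_d+O_d)$ otherwise, where $0/0=0$. Let $M'=\sum_{d\in R_t}w_d$.

We claim that $\E[M'\mid H]\le M$. A document $d\in R_t\cap H$ always counts in $X$. A document $d\in R_t\setminus H$ heads no arrived row, and given the tickets it counts with probability $J/(J+O_d)$, where $J=\sum_{h\in R_t}J_{hd}$. The number of arrived rows with head $h$ and tail $d$ is Poisson with mean at most $y_{hd}$. Like $J_{hd}$, it vanishes unless $h\in H$. So it is stochastically dominated by $J_{hd}$ also conditionally on $H$. By independence over $h$, the variable $A_d$ is dominated by $J$ given $H$ and $O_d$. This proves the claim, and Jensen's inequality gives $\E\tilde f(M)\ge\E\tilde f(M')$.

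\emph{Step 3: forming blocks.} In case (a), call each row of a pattern a \emph{block}, and set $b=0$. In case (b), call each non-empty pattern a block, designate one of its heads, and set $b=1$.

In case (b) we switch to the pattern process. To justify this, fix $O$. Then $1-w_d$ is the product of $\one[d\text{ heads no arrived row}]$ and $1-A_d/(A_d+O_d)$. Each factor is a non-negative, non-increasing, convex function of a sum of arrival counts. Hence $w_d$, $M'$ and $\tilde f(M')$ are non-decreasing with diminishing returns, and Lemma~\ref{lem:merge} applies. Because the patterns are simple, each $A_d$ keeps its Poisson distribution.

In both cases, blocks now arrive in independent Poisson numbers and no block contains a document twice. Give each arrived block a \emph{share} $\sigma$, consisting of $1/A_d$ for its designated head $d$, if any, and $1/(A_d+O_d)$ for each of its other documents $d$. The shares sum to at most $M'$.

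\emph{Step 4: dividing the utility among blocks.} A block $B$ of a pattern $\Gamma$ has weight $\omega_B=|B|/|\Gamma|$, where $|B|$ counts its documents. Mark each arrival independently with probability equal to its weight. Marked arrivals have total rate at most $1$. Let $n$ be their number plus an independent Poisson variable that raises the mean to $1$. Jensen's inequality over the marks, followed by admissibility, gives
\[
\E\tilde f(M')\ge\E\tilde f\Bigl(\sum_{i\text{ marked}}\frac{\sigma_i}{\omega_i}\Bigr)\ge\E\sum_{i\text{ marked}}\frac1n\,\tilde f\Bigl(\frac{n\sigma_i}{\omega_i}\Bigr).
\]
Apply $\E[I\psi(I)]=m\,\E\psi(I+1)$, valid for $I\sim\Poi(m)$, to the number of marked copies of each block. The right side becomes
\begin{equation}\label{eq:palm}
\sum_\Gamma\lambda_\Gamma\sum_{B\text{ block of }\Gamma}\omega_B\;\E\Bigl[\frac1{1+n}\,\tilde f\Bigl(\frac{(1+n)\sigma_B^+}{\omega_B}\Bigr)\Bigr],
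\end{equation}
where $\sigma^+_B$ is the share of $B$ computed with $A_d+1$ in place of $A_d$.

Fix $B$, let $s=|\Gamma|$, and define
\[
\Phi(i,j)=\frac1{1+i}\,\tilde f\Bigl(b+(s-b)\frac{1+i}{1+j}\Bigr).
\]
In case (b) every arrival is marked, so $A_d\le n$ and the designated head contributes at least $1$ to $(1+n)\sigma_B^+$. In both cases, concavity now shows that the expectation in \eqref{eq:palm} is at least the average of $\E\Phi(n,A_d+O_d)$ over the non-designated documents $d$ of $B$. If there are none, then $s=b=1$ and it is at least $\E\Phi(N,K)$ directly.

\emph{Step 5: removing the dependence.} Since $\Phi$ is non-increasing in $j$, we may add an independent Poisson variable to $A_d+O_d$ to raise its mean to $1$. The two arguments of $\Phi$ are then $V_0+V_1$ and $V_0+V_2$ for independent Poisson variables, where $V_0$ counts the marked arrivals that contain $d$. The difference
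\[
\Phi(i,j)-\Phi(i,j+1)=\int_{1/(2+j)}^{1/(1+j)}(s-b)\,\tilde f'\bigl(b+(s-b)(1+i)u\bigr)\,du
\]
is non-increasing in $i$, so $\Phi$ is supermodular. Let $V_0'$ be an independent copy of $V_0$. Taking expectations in
\begin{multline*}
\Phi(V_0+V_1,V_0+V_2)+\Phi(V_0'+V_1,V_0'+V_2)\\ \ge\Phi(V_0+V_1,V_0'+V_2)+\Phi(V_0'+V_1,V_0+V_2)
\end{multline*}
gives $\E\Phi(n,A_d+O_d)\ge\E\Phi(N,K)$. By \eqref{eq:shift}, $\E\Phi(N,K)=\E[\tilde f(b+(s-b)r);N\ge1]$. This equals $\E\tilde f(sr)$ for $b=0$ and $\E f(Y_s)$ for $b=1$. The weights of the blocks of a non-empty pattern sum to $1$, so \eqref{eq:palm} yields the lemma.
\end{proof}

\subsection{Approximation Guarantees}

\begin{thrm}\label{thm:main}
For every fixed $\eps>0$, Algorithm~\ref{alg} runs in polynomial time. Its expected utility is at least $(\alpha_g-O(\eps))\,\OPT$ in the overlapping problem and at least $(\beta_g-O(\eps))\,\OPT$ in the disjoint problem, with absolute implied constants.
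\end{thrm}

\begin{proof}
By Lemmas~\ref{lem:overlap} and~\ref{lem:disjoint}, the expected utility before step~6 is at least the value of the linear program. An optimal ranking gives an integral solution $(x,y)$. For each intent, the occurrences counted in $X_t$ form a pattern of size $s=X_t$, and the point mass on this pattern is covered. So the optimum of \eqref{eq:objO} is at least $\alpha_g\OPT$.

In the disjoint problem this pattern is simple. We use it for $\lambda_t$, and for $\lambda'_t$ we cut it down to size $\min(s,s_1)$, removing tails before heads. We choose $c$ and $s_1$ so that, for all $s\ge1$,
\begin{equation}\label{eq:approx}
\E\tilde g_2(sr)\ge\E g_2(Y_s)-2\eps g(s),\qquad \E g_1(Y_{\min(s,s_1)})\ge\E g_1(Y_s)-\eps g(s).
\end{equation}
On the event $N\ge1$ we have $sr\ge s/(K+1)$, and admissibility gives
\[
\E[g_2(Y_s)\mid N,K]-\tilde g_2(sr)\le\tilde g_2(1+sr)-\tilde g_2(sr)\le\frac{\tilde g_2(sr)}{sr}\le\frac{(K+1)g(s)}s.
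\]
This proves the first inequality for $s\ge1/\eps$. For smaller $s$, let $m_c(j)=\min(j,c)$. Then $\E g_2(Y_s)\le as\,\E r$ and $\E\tilde g_2(sr)\ge a\,\E\tilde m_c(sr)$, where $a\le g(s)$. As $c\to\infty$, $\E\tilde m_c(sr)$ tends to $s\,\E r$. Choose $c$ so that the gap is at most $\eps$ for all $s<1/\eps$. For the second inequality, choose $s_1\ge c$ with $\PP[N\ge1,\,Y_{s_1}<c]\le\eps$, and recall that $g_1$ is constant from $c$ on. By \eqref{eq:approx}, the optimum of \eqref{eq:objD} is at least $(\beta_g-3\eps)\OPT$.

It remains to bound the loss in step~6, which can occur only if $L>\eps^{-2}$. Suppose that $m>L$ rows have utility $U$, and that a random $L$ of them have expected utility $U'$. The utility is submodular in the set of rows, so $U'\ge(L/m)U$. Also $U'\le\OPT$. Thus $U-U'\le(m-L)\OPT/L$. Finally, $\E(|H|-L)^+\le\sqrt{\operatorname{Var}|H|}\le\sqrt L$, so the expected loss is at most $\eps\,\OPT$.
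\end{proof}

The head also helps with graded ratings, provided that no tail can contribute more than it does.

\begin{observ}
With ratings in $[0,1]$, the overlapping problem has a randomized polynomial-time algorithm with ratio $1-\e^{-3/4}-\eps$, where $1-\e^{-3/4}>0.527$.
\end{observ}

\begin{proof}
Add rows one at a time. Given the current rows, let $\psi_t(z)=g(X_t+z)-g(X_t)$. For a head $h$ and a vector $q$ with entries in $[0,1]$ and sum at most $W$, let $m_t=u_{ht}(1+\sum_{d\ne h}q_du_{dt})$. Maximize $\sum_tp_t\psi_t(m_t)$ within a factor $1-\eps$, which is one concave program per head, and apply pipage rounding to $q$. As before, we may analyze independent rounding. The contribution $z$ of the row to $X_t$ has mean $m_t$ and variance at most $u_{ht}(m_t-u_{ht})\le m_t^2/4$. For $m_t>0$,
\[
\E\psi_t(z)\ge\psi_t(m_t)\,\E\min(1,z/m_t)=\psi_t(m_t)\Bigl(1-\frac{\E|z-m_t|}{2m_t}\Bigr)\ge\frac34\psi_t(m_t).
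\]
Some row of an optimal ranking closes a $1/L$ fraction of the gap to $\OPT$. So each step multiplies the expected gap by at most $1-\frac{3(1-\eps)}{4L}$, and the claim follows after $L$ steps.
\end{proof}

\section{Hardness of Computing Dynamic Rankings}
\label{sec:hard}

Both of our reductions start from $k$-ary label cover. An instance is a regular $k$-uniform hypergraph $(V,E)$ with maps $\pi_{e,v}:\Sigma\to[R]$ for $v\in e$. For every $k\ge2$ and $\delta>0$ there are alphabets of constant size, with $R\ge2$, for which the following cases are NP-hard to distinguish (see \cite{feige,dmms} and \cite[Proposition~3.2]{bff}).
\begin{itemize}
\item YES: under some labeling $V\to\Sigma$, the $k$ labels of every edge have the same projection.
\item NO: under every labeling, at most a $\delta$ fraction of the edges contain two vertices whose labels have the same projection.
\end{itemize}
Put $\eta=1/k+k\delta^{1/3}$, which can be made arbitrarily small, and $\ell=|V|$.

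Following Feige, let $\Omega$ be the set of pairs $(e,\phi)$ with $e\in E$ and $\phi:[R]\to e$, under the uniform measure. For $v\in V$ and $a\in\Sigma$ let $S_{v,a}=\{(e,\phi):v\in e,\ \phi(\pi_{e,v}(a))=v\}$. Each of these sets has measure $1/\ell$, and each point lies in at most $k|\Sigma|$ of them. In the YES case, $\ell$ of the sets partition $\Omega$.

Given a list of pairs $(v,a)$, with repetitions allowed, an edge has a \emph{collision} if two entries at different vertices of the edge have the same projection. We use the bound of Barbour and Hall \cite{bh}: a sum of independent Bernoulli variables with means at most $p$ is within total variation distance $p$ of the Poisson variable with the same mean.

\begin{lemma}\label{lem:lists}
In the NO case, consider a list of length $C\ell$. (a) At most a $(1+C)\eta$ fraction of the edges have a collision. (b) Let $n(\omega)$ count the listed sets $S_{v,a}$ that contain $\omega\in\Omega$. For every concave non-decreasing $\psi$ with values in $[0,F]$,
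\[
\E\psi(n(\omega))\le\E\psi(\Poi(C))+(1+C)\eta F.
\]
\end{lemma}

\begin{proof}
The number $m_e$ of entries at vertices of $e$ has mean $kC$. So at most a $kC\delta^{1/3}$ fraction of the edges have $m_e>\delta^{-1/3}$. Label each vertex by a random one of its entries. Every other edge with a collision gets two equal projections with probability at least $\delta^{2/3}$, so such edges form at most a $\delta^{1/3}$ fraction. The total is at most $(1+C)k\delta^{1/3}$, which proves (a).

On an edge without a collision, $n(\omega)=\sum_{b\in[R]}n_b\xi_b$, where the $\xi_b$ are independent Bernoulli variables of mean $1/k$ and $\sum_bn_b=m_e$. By Jensen's inequality, replacing $n_b\xi_b$ by a sum of $n_b$ independent copies of $\xi_b$ cannot decrease $\E\psi$. The edge therefore has value at most $\E\psi(\Poi(m_e/k))+F/k$. This is concave in $m_e$, and averaging over the edges gives (b).
\end{proof}

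\subsection{A Matching Bound for Overlapping Rankings}

We use the set system once for the heads and again inside every row. One difficulty is that heads with common intents would make good tails for each other. We prevent this by splitting each head into many copies.

\begin{thrm}\label{thm:hardO}
For every $g$ and $\eps>0$, it is NP-hard to approximate either problem within $\alpha_g+\eps$. With graded ratings, for every $\eps>0$ there is a $g$ for which it is NP-hard to approximate either problem within $1-\e^{-(1-1/\e)}+\eps$.
\end{thrm}

\begin{proof}
Fix $s\ge1$. Let $W=(s-1)\ell$, $M=\lceil(W+1)/\eta\rceil$ and $L=M\ell$. Below, $S$ and $S'$ range over the indexed family $(S_{v,a})$. There is a \emph{hub} document $h=(S,i)$ for each $i\in[M]$. Each hub $h$ owns \emph{satellite} documents $(h,S',j)$ for $j\in[s-1]$. Here and in the next proof, irrelevant documents are added as needed to ensure $|\mathcal D|\ge L(W+1)$.

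A random intent consists of a point $\omega\in\Omega$ and, for each $S\ni\omega$, an index $i_S\in[M]$ and a point $\omega_S\in\Omega$, all uniform and independent. Its relevant documents are the hubs $h=(S,i_S)$ with $S\ni\omega$, and their satellites $(h,S',j)$ with $S'\ni\omega_S$. There are polynomially many intents, since $k|\Sigma|$ is constant. A hub is relevant with probability $1/L$, and a satellite with probability $1/(L\ell)$.

In the YES case, let $\mathcal P$ be a partition of $\Omega$. Take the heads $h=(S,i)$ with $S\in\mathcal P$, and give $h$ its satellites with $S'\in\mathcal P$. This ranking is disjoint, and $X_t=s$ for every intent.

In the NO case, consider any overlapping ranking. If a satellite heads a row, make its hub the head instead, exchanging the two if the hub is a tail of that row. No intent loses a counted head or tail. So assume that all heads are hubs, and let hub $h$ head $j_h$ rows. Call a tail \emph{foreign} if it is not a satellite of its head. Two distinct hubs are both relevant with probability at most $1/(LM)$. Hence the expected number of counted foreign tails is at most $W/M\le\eta$, and $\E X_t\le s+\eta$.

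The other tails of $h$ form a list of at most $j_hW$ sets. Let $n_h$ be its counting function. Apart from foreign tails,
\begin{equation}\label{eq:count}
X_t=\sum_{h=(S,i_S):\ S\ni\omega}\bigl(j_h+n_h(\omega_S)\bigr).
\end{equation}
Let $J$ be the sum of the $j_h$ in \eqref{eq:count}, so that $\E J\le1$. Let $f$ be admissible and bounded by $F$. Given $\omega$ and the indices, the points $\omega_S$ are independent. By Lemma~\ref{lem:lists}(b), we may replace the terms $n_h(\omega_S)$ with $j_h\ge1$ by $\Poi((s-1)j_h)$, one at a time, each at a cost of at most $sj_h\eta F$. Thus
\[
\E f(X_t)\le\E\psi(J)+(s+1)\eta F,\qquad\text{where }\psi(n)=\E f\bigl(n+\Poi((s-1)n)\bigr).
\]
Now draw $i_S$ for every $S$ before drawing $\omega$. Then $J$ is the counting function of a list whose expected length is at most $L/M=\ell$. Lemma~\ref{lem:lists}(b) and concavity in the Poisson mean give $\E\psi(J)\le\E\psi(N)+2\eta F$. Altogether,
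\begin{equation}\label{eq:sound}
\E f(X_t)\le\E f(Z_s)+(s+3)\eta F.
\end{equation}
For general $g$, the decomposition \eqref{eq:split} gives $g(j)\le g_1(j)+aj\le g(j)+g(1)(j-c)^+$. Apply \eqref{eq:sound} to $g_1$ and use $\E X_t\le\E Z_s+\eta$. This gives
\[
\E g(X_t)\le\E g(Z_s)+g(1)\,\E(Z_s-c)^++(s+4)\eta\,g(c).
\]
Choose $s$ to nearly attain $\alpha_g$, then $c$ large, then $\eta$ small. This proves the first claim.

For the second claim take $s=2$, give relevant documents a large constant rating $A$, and let $g(x)=\min(x,A^2)$. The YES value is $A^2$. In the NO case, the utility divided by $A^2$ is at most $\E J/A$ plus the probability that some tail is counted. Repeat the proof of \eqref{eq:sound} with $f=\min(\cdot,1)$, omitting the summands $j_h$ from \eqref{eq:count}. It bounds this probability by $\PP[\Poi(N)\ge1]+5\eta=1-\e^{-(1-1/\e)}+5\eta$.
\end{proof}

\subsection{A Stronger Bound for Disjoint Rankings}

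The next reduction makes all rows that serve an intent face essentially the same competitors, as in the definition of $r$.

\begin{thrm}\label{thm:hardD}
For every $\eps>0$ there is a constant $c$ such that the disjoint problem with $g(x)=\min(x,c)$ is NP-hard to approximate within $\rho+\eps$. With PREC it is NP-hard to approximate within $1-1/\e+\eps$.
\end{thrm}

\begin{proof}
Let $M$ and $c$ be large constants. A \emph{site} is a pair $(e,\chi)$ with $e\in E$ and $\chi:[R]\to e\times[M]$, so there are $Q=|E|(kM)^R$ sites. Each site holds $c$ documents. There are also hubs $(v,a,i)\in V\times\Sigma\times[M]$. Let $L=M\ell$ and $W=cQ$.

An intent is a uniformly random triple $(e,\phi,\xi)$ with $\phi,\xi:[R]\to e\times[M]$. A hub $(v,a,i)$ is relevant if $v\in e$ and $\phi(\pi_{e,v}(a))=(v,i)$. Let $\xi^b$ be $\xi$ with its $b$-th value replaced by $\phi(b)$. The documents at the sites $(e,\xi^b)$, $b\in[R]$, are relevant as well.

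In the YES case, let $a_v$ be the labels and $b_e$ the common projection on $e$. Take all heads $(v,a_v,i)$, and give the documents at $(e,\chi)$ to the head with $(v,i)=\chi(b_e)$. For every intent, the head given by $\phi(b_e)$ is relevant and holds the documents at $(e,\xi^{b_e})$. So $X_t\ge c$.

In the NO case, fix a disjoint ranking. Let $\theta_b(e,\chi)$ be the fraction of the documents at $(e,\chi)$ that are tails of hubs $(v,a,i)$ with $\chi(b)=(v,i)$ and $\pi_{e,v}(a)=b$. Disjointness gives $\sum_b\theta_b(e,\chi)\le1$. Put $\tau=\sum_b\theta_b(e,\xi^b)$. Then $X_t$ is at most $c\tau$ plus three error terms.
\begin{itemize}
\item Hub documents contribute at most $k|\Sigma|$.
\item A site document is relevant with probability at most $R/Q$, and an intent has at most $cR$ relevant site documents. So site documents in rows headed by site documents contribute at most $LcR^2/Q\le cR^2/M$ in expectation.
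\item A document at $(e,\chi)$ in the row of $(v,a,i)$ may count because $\chi=\xi^{b'}$ for some $b'\ne\pi_{e,v}(a)$. For each $b'$ this has probability at most $1/(kMQ)$. The expected total is at most $cR/M$.
\end{itemize}
After division by $c$, these terms are arbitrarily small for large $M$ and $c$. It remains to bound $\E\min(1,\tau)$ and $\E\tau$.

Fix $e$. Let $A_b$ be the set of $(v,i)\in e\times[M]$ such that some head $(v,a,i)$ has $\pi_{e,v}(a)=b$. Put $q_b=|A_b|/(kM)$, $\lambda_e=\sum_bq_b$ and $q^*_e=\max_bq_b$. By regularity, $\E_e\lambda_e\le1$.

To bound $q_e^*$, let each vertex $v$ draw $i_v\in[M]$ uniformly and independently, and list the pairs $(v,a)$ for which $(v,a,i_v)$ is a head. The expected length of this list is at most $\ell$. By Lemma~\ref{lem:lists}(a), the probability $\kappa_e$ of a collision on $e$ satisfies $\E_e\kappa_e\le2\eta$. For each $b$, at most one $v\in e$ has $\PP[(v,i_v)\in A_b]>\sqrt{\kappa_e}$. Hence $q_e^*\le1/k+\sqrt{\kappa_e}$, and $\E_eq^*_e\le\eta+\sqrt{2\eta}$.

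Let $\nu(\chi)=|\{b:\chi(b)\in A_b\}|$. For uniform $\chi$, this is within total variation distance $q_e^*$ of $\Poi(\lambda_e)$. We use the bound
\[
\min(1,\tau)\le\one[\nu(\phi)>\nu(\xi)]+\sum_b\theta_b(e,\xi^b)\,\one[\nu(\phi)\le\nu(\xi)].
\]
In the $b$-th summand, exchange the $b$-th values of $\phi$ and $\xi$. This produces independent uniform maps $\phi'$ and $\chi=\xi^b$. The summand vanishes unless $\chi(b)\in A_b$. If also $\phi'(b)\notin A_b$, its condition reads $\nu(\chi)\ge\nu(\phi')+2$. Since $\sum_b\theta_b\le1$, the sum has expectation at most $\PP[\nu(\chi)\ge\nu(\phi')+2]+q_e^*$. Let $D_\lambda$ be the difference of two independent $\Poi(\lambda)$ variables. Then $\E[\min(1,\tau)\mid e]\le\Lambda(\lambda_e)+5q^*_e$, where
\[
\Lambda(\lambda)=\PP[D_\lambda\ge1]+\PP[D_\lambda\ge2]=1-\frac1\pi\int_0^\pi\e^{-2\lambda(1-\cos u)}(1+\cos u)\,du.
\]
The last equality uses the symmetry of $D_\lambda$ and Fourier inversion for $\PP[D_\lambda\in\{0,1\}]$. It shows that $\Lambda$ is concave and increasing, and $\Lambda(1)=\rho$ by \eqref{eq:rho}. Hence $\E\min(1,\tau)\le\rho+5(\eta+\sqrt{2\eta})$.

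For PREC, $\E[\tau\mid e]=\E_\chi\sum_b\theta_b(e,\chi)\le\PP[\nu(\chi)\ge1]\le1-\e^{-\lambda_e}+q_e^*$. Averaging gives $\E\tau\le1-1/\e+\eta+\sqrt{2\eta}$.
\end{proof}

\section{Conclusions and Future Work}

For overlapping two-level rankings with binary relevance, we raised the guarantee from $0.4685$ to $0.5644$ and determined the optimal ratio of every concave measure. For disjoint rankings, where nested greedy has no constant guarantee, we placed the optimal worst-case ratio between $0.458$ and $0.4763$ and determined it exactly for precision.

Several questions remain. First, the gap for disjoint rankings is open. In particular, we have not shown that $0.4685$ can be reached there for every $g$. Second, our algorithms do not cover position discounts, or graded ratings in disjoint rankings. Finally, the degree of our running time grows with $1/\eps$, and use in a search engine would require a much faster method.

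\end{document}
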